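# The Price of Unknown Input Marginals in Learning Shared Representations

Claude

*Autonomous unpublished manuscript*

***Abstract*— Suppose that $k$ devices, holding $n$ samples each, share a $d$-dimensional feature representation. Tong, Xu and Huang found that the cost of learning it is negligible for large $k$, in a model where all devices have the same known input marginal. We ask what the cost is when each device has its own unknown marginal. For all $k$, all $n\ge 2d+1$ and all input alphabets with $|\mathcal X|\ge d+2$, we show that the minimax bias of the learned representation has order**
$$\min\Big\{1,\ \frac1n\Big[\Big(\frac{|\mathcal X|}{k}\Big)^{\frac1{4d+2}}+\frac{|\mathcal X|}{k}\Big]\Big\},$$
**up to a logarithmic factor that disappears for fixed $n$. The representation dimension thus enters the exponent, and additional local samples do not change that exponent. This happens even with only two candidate representations, for which known marginals give the rate $k^{-1/2}$. The upper bound needs no overlap, conditioning or task diversity, and it extends to continuous inputs.**

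## I. Introduction

A common design in federated learning trains one feature extractor on the data of all devices and leaves a linear classifier to each device [2]. Tong, Xu and Huang [1] analyzed this design when the number $k$ of devices is large. In their expansion of the expected population risk (EPR), a device pays about $d|\mathcal Y|/n$ for its classifier and a remainder of order $|\mathcal X||\mathcal Y|/(nk)$ for the representation. Their algorithm and their analysis both normalize by an input marginal $P_X$ that is common to all devices and known.

Devices that share features need not see the same inputs. Since a marginal does not enter the conditional law of the label, one might expect that not knowing it is harmless. A small example shows otherwise.

Take two inputs and labels $\pm1$, and write $\theta(x)=\mathbb E[Y|X=x]$. Half of the devices have marginal $(\frac13,\frac23)$, and the others have $(\frac23,\frac13)$. In one federation, the first half has $\theta=\pm\frac14(1,1)$ with random signs, and the second half has $\theta=0$. In another, the first half has $\theta=0$ and the second has $\theta=\pm\frac18(1,4)$. The shared features $(1,1)$ and $(1,4)$ differ, yet two samples from a random device have the same law in both federations.

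This paper determines what such ambiguities cost. Our results are the following.

1) Every algorithm leaves a bias of order at least $n^{-1}(|\mathcal X|/k)^{1/(4d+2)}$ when $k\ge|\mathcal X|$. The proof constructs an analogue of the example for every $d$ and places it on rare inputs.
2) A new algorithm attains the rate in the abstract in all three parameters, up to a factor $\log^{3/2}(nk)$. For fixed $n$, the rate is attained up to a constant.
3) On continuous input spaces, the upper bound holds with $|\mathcal X|$ replaced by the number of parameters of the feature extractor.

### A. Related Works

Rates for shared linear representations are usually proved under conditions on input covariances and task diversity [2]–[4]. The method of [3] allows task-specific covariances, but its local sample size exceeds the ambient dimension. The method of [4] needs only two samples per task, but it assumes that the vectors $\mathbb E[XY]$ share a subspace. That assumption can fail when only the regression functions do.

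The closest work is that of Aliakbarpour et al. [5], who allow arbitrary task-specific marginals. For noiseless halfspace classifiers, they reach error $\varepsilon$ with $d+2$ samples per task and a number of tasks growing as $(\varepsilon^{-1}\log\varepsilon^{-1})^{d+2}$. Their guarantees for noisy labels let $n$ grow as $\varepsilon\to0$. We treat the noisy model of [1] at every $n$ and prove matching bounds.

Several ingredients have earlier sources. Lemma 3.3 adapts the idea in [5] of locating a small witness inside a large hypothetical sample, and it uses maximum-volume bases as in [6]. The count $2d+1$ and the use of one group of observations as instruments for another come from factor analysis [7], [8]. Estimation by pairwise tests follows [9]. Moment matching [10] and the masking of rare events by heavier ones [11] are established lower-bound techniques.

## II. Problem Formulation

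### A. Notations

Let $\mathcal Y=\{1,\dots,q\}$ with $q\ge2$, and let $d\ge1$. Write $m=|\mathcal X|$ when $\mathcal X$ is finite. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$ and $q$. For $f:\mathcal X\to\mathbb R^d$, let $\operatorname{span}f$ be the linear span of its coordinate functions.

*Assumption 2.1 (Shared Representation):* The devices are independent. Device $i$ has $n$ i.i.d. samples with an arbitrary input marginal $p_i$ and
$$P^{(i)}_{Y|X}(y|x)=\frac{1+\theta_i(x,y)}q,\qquad \theta_i(x,y)=f_*^{\mathrm T}(x)g_i(y),\tag{1}$$
where $f_*:\mathcal X\to\mathbb R^d$, $\sum_yg_i(y)=0$, and $\theta_i\ge-1$ everywhere.

Let $[u]$ denote $u$ clipped to $[-1,q-1]$, so that predicted probabilities lie in $[0,1]$. The *bias* of a representation $h:\mathcal X\to\mathbb R^d$ is
$$L(h)\triangleq\frac1{kq}\sum_{i,y}\ell_{iy}(h),\qquad \ell_{iy}(h)\triangleq\inf_{u\in\operatorname{span}h}\mathbb E_{p_i}\big(\theta_i(X,y)-[u(X)]\big)^2.\tag{2}$$
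This is the part of the EPR per device that no further training of the classifiers can remove. Without clipping, it is the term $V_{\mathtt{SR}}$ of [1, (21)], evaluated at $h$ under each device's own marginal. Our lower bounds also hold without clipping, because clipping only reduces the error.

For finite $\mathcal X$, the minimax bias is
$$R(k,n,m)\triangleq\inf_{\hat f}\ \sup_{f_*,(p_i,g_i)_{i\le k}}\mathbb E\,L(\hat f),$$
where $\hat f:\mathcal X\to\mathbb R^d$ may depend on all the data and may be randomized.

Whenever a device $i$ and a label $y$ are fixed, we write $\theta=\theta_i(\cdot,y)$ and $Z_j=q\mathbb 1\{Y_j=y\}-1$. Then $\mathbb E[Z_j|X_j]=\theta(X_j)$.

### B. Federated learning algorithms

Both algorithms below select from a finite class $\mathcal F$ containing $f_*$.

**Known-Marginal Algorithm (Algorithm (i)):**

This is the baseline. Let $\kappa_{i,h}$ be the kernel of the orthogonal projection onto $\operatorname{span}h$ in $L^2(p_i)$. The statistic $Z_1Z_2\kappa_{i,h}(X_1,X_2)$ is unbiased for the squared norm of the projection of $\theta$, and its second moment is at most $q^4d$. Maximizing its average over $i$ and $y$ therefore gives
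$$\mathbb E\,L(\hat f)\le2q^2\sqrt{d|\mathcal F|/k}\qquad(n\ge2).\tag{3}$$

**Cross-Interpolation Algorithm (Algorithm (ii)):**

This algorithm does not know the marginals, and it requires $n\ge2d+1$. Fix a device, a label, a candidate $h$ and a rival $f$. Form $2d+1$ disjoint blocks of $b=\lfloor n/(2d+1)\rfloor$ samples.

On a block $(x_1,\dots,x_b)$, the coordinates of $f$ and $h$ span a subspace of $\mathbb R^b$ of dimension at most $2d$. Take an orthonormal basis by Gram–Schmidt, pad it with zero vectors to a list of length $2d$, and draw $w$ uniformly from the list. We call the inputs of the block together with $w$ a *probe* $\phi$, and we set
$$u(\phi)=\sum_jw_ju(x_j),\qquad Z(\phi)=\sum_jw_jZ_j .$$

For a $d$-tuple $I$ of probes, let $h(I)$ be the matrix with columns $h(I_l)$. Put $a_h(I,\phi)=h(I)^+h(\phi)$, where $+$ denotes the pseudoinverse. We say that $I$ *$h$-covers* $\phi$ if $h(\phi)$ lies in the range of $h(I)$ and $\|a_h(I,\phi)\|_2\le\sqrt d$.

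Arrange the $2d+1$ probes as two $d$-tuples $B,I$ and a last probe $\phi$. Let $\mathcal E$ be the event that $I$ $h$-covers $\phi$ and that $B$ $f$-covers $\phi$ and every member of $I$. With $a=a_h(I,\phi)$, define
$$r=Z(\phi)-a^{\mathrm T}Z(I),\qquad z=\Big(a_f(B,\phi)-\sum_la_l\,a_f(B,I_l)\Big)^{\mathrm T}Z(B).\tag{4}$$
Here $r$ is the interpolation residual of the candidate, and $z$ is the rival's prediction of that residual from separate labels.

Let $\Lambda=\log(nk)$, $H=\log(q|\mathcal F|nk)$ and $K^2=C_1\Lambda$, with $C_1$ chosen in Appendix D. Write $[\cdot]_K$ for clipping to $[-K,K]$. Let $\Pi_f$ be the orthogonal projection in $\mathbb R^n$ onto $\operatorname{span}f$ evaluated at the device's inputs. The device reports
$$T_{iy}(h,f)=\mathbb 1_{\mathcal E}[r]_K[z]_K,\qquad W_{iy}(h,f)=\big(\|\Pi_fZ\|^2-\|\Pi_hZ\|^2-K^2\big)_+ .\tag{5}$$
The server returns an $\hat f\in\mathcal F$ minimizing
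$$Q(h)=\max_{f\in\mathcal F,\,y}\ \max\Big\{\frac{\sum_iT_{iy}(h,f)}{\Lambda\sqrt{kH}},\ \frac{\sum_iW_{iy}(h,f)}H\Big\}.\tag{6}$$

## III. Bias Analyses: The Discrete Case

All proofs are in the Appendix.

### A. Limits of all algorithms

Let $\sigma=(1,-1,0,\dots,0)\in\mathbb R^q$. For a marginal $p$ and a vector $\theta$, the *task* $(p,\theta)$ is the law $p(x)(1+\theta(x)\sigma_y)/q$.

*Lemma 3.1 (Twin Federations):* Let $0<\epsilon\le1$. There are distinct hyperplanes $V_0,V_1\subset\mathbb R^{d+1}$ and finitely supported laws $\pi_0,\pi_1$ on tasks with inputs $\{0,\dots,d\}$ such that:

1) every atom satisfies $\|\theta\|_2<1/2$ and $|(d+1)p(x)-1|<\epsilon$ for all $x$;
2) the vectors $\theta$ of the atoms of $\pi_a$ span $V_a$;
3) $2d$ samples from one random task have the same law under $\pi_0$ and $\pi_1$.

Define
$$\rho(k,n,m)\triangleq\min\Big\{1,\ \frac1n\Big[\Big(\frac mk\Big)^{\frac1{4d+2}}+\frac mk\Big]\Big\}.$$

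*Theorem 3.2 (Lower Bound):* Let $m\ge d+2$.

1) For all $k$ and $n$, $R(k,n,m)\ge c\,\rho(k,n,m)$. The bound $c\,n^{-1}k^{-1/(4d+2)}$ holds even when $f_*$ is known to be one of two suitable maps.
2) If $n\le2d$, then $\inf_kR(k,n,m)>0$. For each $\epsilon>0$, this remains true when all marginals satisfy $|mp_i(x)-1|\le\epsilon$.

The exponent comes from two effects. If the twin federations occupy inputs of total mass $\eta$, a device exposes their difference with probability about $(n\eta)^{2d+1}$. Other devices, whose labels are pure noise, produce the same observations with constant probability. Detection then requires $k(n\eta)^{4d+2}\gtrsim1$, and failure costs a bias of order $\eta$.

The conditions of [1] that features are centered and labels are uniform do not improve the rate. When $m\ge2d+4$, replace each input in our constructions by two equally likely copies with features $\pm f_*(x)$. Both conditions then hold on every device. Swapping labels 1 and 2 on the second copies recovers the original experiment, and the first copies retain half of the bias.

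### B. Cross-Interpolation Algorithm

In the notation of (4), put
$$s=\theta(\phi)-a^{\mathrm T}\theta(I),\qquad F=\mathbb E\big[\mathbb 1_{\mathcal E}\min\{s^2,1\}\big].\tag{7}$$
The next two results hold on any measurable input space.

*Lemma 3.3 (Residuals Control the Bias):* If $\theta\in\operatorname{span}f$, then for every marginal and every $h$,
$$\min\{b\,\ell_{iy}(h),1\}\le C\,F^{1/(2d+1)}.$$

*Theorem 3.4 (Bias of Algorithm (ii)):* Under Assumption 2.1, if $f_*\in\mathcal F$ and $n\ge2d+1$, then
$$\mathbb E\,L(\hat f)\le\frac Cn\Big[\Lambda\Big(\frac{\Lambda^2H}k\Big)^{\frac1{4d+2}}+\frac Hk\Big].\tag{8}$$

The statistic $W$ detects devices whose bias is well above the local noise level $1/n$. The statistic $T$ accumulates evidence from the remaining devices.

### C. The minimax rate

*Theorem 3.5 (Minimax Bias):* For all $k\ge1$, $n\ge2d+1$ and $m\ge d+2$,
$$c\,\rho(k,n,m)\le R(k,n,m)\le C\log^{3/2}(nk)\,\rho(k,n,m).\tag{9}$$
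Moreover,
$$R(k,n,m)\le C\min\{1,m/k\}^{1/(4d+2)},\tag{10}$$
which is sharp up to a constant for each fixed $n$.

To bring the bias down to a small fraction $\varepsilon$ of the classifier cost $dq/n$, one therefore needs at least $c|\mathcal X|\varepsilon^{-(4d+2)}$ devices, whatever $n$ is. The $1/k$ remainder in [1] is derived using an eigengap, which we do not assume. The appropriate comparison is thus with (3), as shown in Table I.

**TABLE I. Worst-case bias for a fixed finite class and fixed $n$, up to logarithms**

| Marginals | Sample size | Bias as $k\to\infty$ |
|---|---|---|
| Known | $n\ge2$ | $O(k^{-1/2})$ |
| Unknown | $n\le2d$ | $\Theta(1)$ |
| Unknown | $n\ge2d+1$ | $\Theta(k^{-1/(4d+2)})$ |

## IV. Bias Analyses: The Continuous Case

Algorithm (ii) never needs to see an input twice, so it also applies to parameterized feature extractors on a general measurable space.

*Theorem 4.1:* Let $A\ge1$, and suppose that
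$$\|f(x;\boldsymbol w)-f(x;\boldsymbol w')\|_\infty\le A\|\boldsymbol w-\boldsymbol w'\|_\infty$$
for all $x$ and all $\boldsymbol w,\boldsymbol w'\in[-1,1]^D$. Let Assumption 2.1 hold with $f_*$ in this family and $\|g_i(y)\|_1\le A$. For $n\ge2d+1$, Algorithm (ii) on a suitable grid of parameters satisfies
$$\mathbb E\,L(\hat f)\le C\log^{3/2}(Ank)\,\rho(k,n,D).\tag{11}$$

Apart from the logarithm, (11) cannot be improved in general. Linear features on the inputs $e_1,\dots,e_m\in\mathbb R^m$ contain all the constructions of Theorem 3.2, with $D=dm$ and $A=d$.

## V. Conclusion

Unknown input marginals change the worst-case exponent for learning a shared representation from at least $1/2$ to exactly $1/(4d+2)$. Additional local samples contribute only a factor $1/n$. We have not determined the logarithmic factor when $n$ grows, or the dependence of the constants on $d$. Our upper bounds use clipped classifiers and exhaustive search, and attaining them efficiently remains open.

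## Appendix

### A. Proof of Lemma 3.1

In this proof, let $s=\sum_x\theta_x$ and $t=\sum_xx\theta_x$. Complete these to linear coordinates $(w,s,t)$ on $\mathbb R^{d+1}$, with $w\in\mathbb R^{d-1}$. Let $\mathcal O$ be the open cone of positive vectors whose normalization satisfies the bound on $p$ in item 1. Choose $\kappa>0$ with $(1+\kappa x)_x\in\mathcal O$, and set
$$V_0=\{s=0\},\qquad V_1=\{s=-\kappa t\},\qquad\psi_x=t-xs.$$
Let $\mathcal K_a$ be the convex hull of the $2d$-sample laws of the tasks that satisfy item 1 and have $\theta\in V_a$.

It suffices to find a common relative interior point of $\mathcal K_0$ and $\mathcal K_1$. Such a point is a finite convex combination in $\mathcal K_a$ that gives positive weight to any prescribed finite set of these tasks. We prescribe tasks whose vectors span $V_a$.

Suppose that no common relative interior point exists. Then the two sets can be properly separated by a hyperplane [12, Theorem 11.3]. An affine function of a probability vector can be written as a linear one, so we obtain a nonzero polynomial
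$$\Gamma(p,\theta)=\sum_{|\alpha|=2d}p^\alpha\Gamma_\alpha(\theta),\qquad\deg_{\theta_x}\Gamma_\alpha\le\alpha_x .$$
For $p\in\mathcal O$ and small $\theta$, it is nonnegative on $V_0$ and nonpositive on $V_1$. We derive a contradiction in three steps.

*Step 1: the terms of degree at most one in $(s,t)$ vanish.* At $s=t=0$, both signs apply, so $\Gamma=0$. These points are interior extrema within each hyperplane. Hence the linear part in $(s,t)$ vanishes at both $(0,1)$ and $(-\kappa,1)$, and so it is zero. This holds on an open set of $(p,w)$, and therefore identically for each $\Gamma_\alpha$.

*Step 2: the lowest remaining term has a fixed form.* Let $\Gamma_\alpha\ne0$, and let $\Gamma_{\alpha,\mu}$ be its nonzero homogeneous part of least degree $\mu\ge2$ in $(s,t)$. The operator $\partial_{\theta_x}$ is $D_x=\partial_s+x\partial_t$ plus a derivative in $w$.

If $\alpha_x<\mu$, the part of degree $\mu-\alpha_x-1$ in the identity $\partial_{\theta_x}^{\alpha_x+1}\Gamma_\alpha=0$ gives $D_x^{\alpha_x+1}\Gamma_{\alpha,\mu}=0$. Since $D_x\psi_x=0$ and $D_xs=1$, it follows that $\psi_x^{\mu-\alpha_x}$ divides $\Gamma_{\alpha,\mu}$. The forms $\psi_x$ are pairwise nonproportional, so
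$$\mu\ge\sum_x(\mu-\alpha_x)_+\ge(d+1)\mu-2d .$$
This forces $\mu=2$ and equality throughout. Thus all $\alpha_x\le2$, and
$$\Gamma_{\alpha,2}=c_\alpha(w)\prod_x\psi_x^{2-\alpha_x}$$
for a nonzero polynomial $c_\alpha$.

*Step 3: the two signs are incompatible.* Define $G_w(\zeta)=\sum_\alpha c_\alpha(w)\prod_x\zeta_x^{2-\alpha_x}$, summing over those $\alpha$ with $\Gamma_\alpha\ne0$. We have $\psi_x=t$ on $V_0$ and $\psi_x=(1+\kappa x)t$ on $V_1$. Dividing the coefficient of $t^2$ on each hyperplane by $\prod_xp_x^2$ gives
$$G_w\big((1/p_x)_x\big)\ge0,\qquad G_w\big(((1+\kappa x)/p_x)_x\big)\le0$$
for all $p\in\mathcal O$ and small $w$. Each argument ranges over a neighborhood of $(1,\dots,1)$. Hence $G_w\equiv0$ for all small $w$, which contradicts $c_\alpha\neq0$. ∎

### B. Proof of Theorem 3.2

If $\|\theta\|_\infty\le1/2$, then $\|\theta-[u]\|_2^2\ge\min\{\|\theta-u\|_2^2,1/4\}$. Every subspace of $\mathbb R^{d+1}$ of dimension at most $d$ has a unit normal. Compactness of the unit sphere therefore gives the following fact.

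(S) If finitely many such vectors $\theta$ span $\mathbb R^{d+1}$, then every subspace $U$ of dimension at most $d$ satisfies $\inf_{u\in U}\|\theta-[u]\|_2^2\ge c'$ for one of them. Here $c'>0$ does not depend on $U$. For the vectors $\tau e_0,\dots,\tau e_d$ with $0<\tau\le1/2$, one can take $c'=\tau^2/(d+1)$.

Apply Lemma 3.1 with $\epsilon=1$, and let $G_a(U)$ be the $\pi_a$-average of the bias of a task under $U$. The atoms of $\pi_0$ and $\pi_1$ together span $\mathbb R^{d+1}$, so (S) gives
$$G_0(U)+G_1(U)\ge c.\tag{12}$$
Choose disjoint sets $\mathcal X_1,\dots,\mathcal X_J$ of size $d+1$ and a further input $x_0$, where $J=\lfloor(m-1)/(d+1)\rfloor\ge cm$. We bound $R$ below by two Bayes risks.

*1) Rare inputs.* Draw $\omega$ uniformly from $\{0,1\}^J$. On $\mathcal X_j$, let the coordinates of $f_*$ be an orthonormal basis of $V_{\omega_j}$. Set $f_*=0$ elsewhere. Define $\eta$ by
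$$(6n\eta)^{4d+2}=\tfrac18\min\{1,J/k\}.$$
Given $\omega$, each device independently picks $j$ uniformly and takes one of two equally likely types.

- A *masking* device has $\theta=0$. It spreads mass $1/(2n)$ uniformly on $\mathcal X_j$ and puts the rest on $x_0$.
- An *informative* device draws $(p,\theta)\sim\pi_{\omega_j}$. Its marginal is $\eta p$ on $\mathcal X_j$ and $1-\eta$ on $x_0$, and its classifier reproduces $\theta$ on $\mathcal X_j$.

Assumption 2.1 holds because $\|f_*(x)\|_2\le1$ and $\|g_i(y)\|_2<1/2$.

Fix $j$. Let $M$ be the $n$-sample law of a masking device, and let $M_a$ be that of an informative device when $\omega_j=a$. At a sample sequence with $v$ inputs in $\mathcal X_j$ and all others equal to $x_0$,
$$0\le M_a/M\le2(6n\eta)^v .$$
This uses $p(x)\le2/(d+1)$, $1+|\theta(x)|\le3/2$ and $(1-\frac1{2n})^n\ge\frac12$. By Lemma 3.1, $M_0=M_1$ at every such sequence with $v\le2d$.

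Flipping $\omega_j$ changes the law of one device by $\pm(M_0-M_1)/(2J)$, and that law always dominates $M/(2J)$. The $\chi^2$-divergence of the change is therefore at most
$$\frac2J(6n\eta)^{4d+2}\le\frac1{4k}.$$
Since the K-L divergence is at most $\chi^2$, Pinsker's inequality bounds the total variation for up to $k$ devices by $1/2$.

Now fix a device $i$. Let $\hat f^\circ$ be the output when its data are replaced by $n$ copies of $x_0$ with independent uniform labels. Every informative task produces such data with probability $(1-\eta)^n\ge1/2$. Given $\omega$, the map $\hat f^\circ$ is independent of the task of device $i$. The expected bias of this device is thus at least
$$\frac\eta{4J}\sum_j\mathbb E\,G_{\omega_j}\big(\operatorname{span}\hat f^\circ|_{\mathcal X_j}\big)\ge c\eta,$$
by (12) and the total variation bound. Hence
$$R\ge\frac cn\min\{1,m/k\}^{1/(4d+2)}.\tag{13}$$
The same argument with $J=1$ proves the claim about two maps.

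*2) Many inputs.* Draw $\omega$ uniformly from $\{0,\dots,d\}^J$, and let $\tau^2=\min\{1,m/(nk)\}/(8d^2)$. Give all devices the uniform marginal and the same vector $\theta$, equal to $\tau e_{\omega_j}$ on $\mathcal X_j$ and zero elsewhere.

Changing $\omega_j$ changes one sample by $\chi^2$-divergence at most $4\tau^2/m$. It therefore changes the whole data set by total variation at most $1/(2d)$. With the other coordinates of $\omega$ fixed, the $d+1$ data laws have a common minorant of mass at least $1/2$.

The infimum in (2) is at least the sum of the infima over the separate sets $\mathcal X_j$. By (S), each set contributes at least $c\tau^2/m$ in expectation. Thus $R\ge c\min\{1,m/(nk)\}$, which with (13) proves item 1.

*3) The case $n\le2d$.* Use Lemma 3.1 with $\min\{\epsilon,1\}$, one set $\mathcal X_1$, and only informative devices. Their marginals are $(d+1)p/m$ on $\mathcal X_1$ and $1/m$ elsewhere. The data laws for $\omega_1=0$ and $\omega_1=1$ are then identical.

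Any fixed sample sequence has positive probability under each of the finitely many tasks. Define $\hat f^\circ$ using that sequence. The argument of part 1 gives a positive bound independent of $k$. ∎

### C. Proof of Lemma 3.3

Fix an integer $t\ge2d$. Draw $t+1$ independent probes, each with an independent uniform tag in $[0,1]$.

Define the $f$-score of a set of $d$ probes lexicographically by three quantities:

1) the rank $\nu$ of their $f$-vectors;
2) the largest $\nu$-dimensional volume spanned by $\nu$ of those vectors;
3) the sum of their tags.

From a collection of probes, select the set $B$ of highest $f$-score. From the remaining probes, select the set $I$ of highest $h$-score. Almost surely there are no ties.

By Cramer's rule, every vector of a collection has coefficients in $[-1,1]$ with respect to a maximum-volume basis. Its minimum-norm coefficient vector therefore has norm at most $\sqrt d$. Thus $B$ $f$-covers all probes, and $I$ $h$-covers all probes outside $B$.

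Make this selection among the first $t$ probes, and define
$$u_I(\cdot)=\theta(I)^{\mathrm T}h(I)^+h(\cdot)\in\operatorname{span}h .$$
For a further probe $\phi$, the residual $s$ of (7) equals $(\theta-u_I)(\phi)$.

By exchangeability, the selection among all $t+1$ probes includes $\phi_{t+1}$ with probability $2d/(t+1)$. Otherwise the two selections agree, and $\mathcal E$ holds for $(B,I,\phi_{t+1})$. Summing over the at most $t^{2d}$ choices of indices for $(B,I)$ gives
$$\mathbb E\min\{(\theta-u_I)(\phi_{t+1})^2,1\}\le\frac{2d}t+t^{2d}F\triangleq\gamma .$$
Since $u_I$ is independent of $\phi_{t+1}$, some fixed $u\in\operatorname{span}h$ satisfies the same bound.

The function $v=\theta-u$ lies in $\operatorname{span}f+\operatorname{span}h$. By Parseval's identity, $\sum_{j\le b}v(X_j)^2$ equals the sum of $v(\phi)^2$ over the $2d$ possible probes of the block. Therefore
$$\mathbb E\min\Big\{\sum_{j\le b}v(X_j)^2,1\Big\}\le2d\gamma .\tag{14}$$

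Put $\beta=(\theta-[u])^2/q^2$. Then $0\le\beta\le\min\{v^2,1\}$, so the left side of (14) is at least
$$\mathbb E\Big[1-\prod_j(1-\beta(X_j))\Big]=1-(1-\mathbb E\beta)^b\ge\tfrac12\min\{b\,\ell_{iy}(h)/q^2,1\}.$$
Choose $t=\lceil2dF^{-1/(2d+1)}\rceil$, or let $t\to\infty$ if $F=0$. ∎

### D. Proof of Theorem 3.4

Conditionally on the inputs, Hoeffding's inequality gives, for any fixed weight vector $w$,
$$\mathbb P\big(|w^{\mathrm T}(Z-\theta)|>t\big)\le2\exp\big(-2t^2/(q^2\|w\|_2^2)\big).\tag{15}$$

*1) The statistic $T$.* Condition on probes for which $\mathcal E$ holds. Then $r$ and $z$ use disjoint labels, so they are independent. Their weight vectors have norm at most $C$. By the definition of covering,
$$\mathbb Er=s,\qquad\theta\in\operatorname{span}h\Rightarrow s=0,\qquad\theta\in\operatorname{span}f\Rightarrow\mathbb Ez=s.\tag{16}$$

By (15), we can choose $C_1$ so that $K\ge4$ and both centered variables $\xi\in\{r-\mathbb Er,\ z-\mathbb Ez\}$ satisfy
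$$\mathbb E|\xi|\mathbb 1\{|\xi|>K/2\}\le\frac1{2kK}.$$
Clipping then moves a mean of magnitude at most $K/2$ by at most $1/(2kK)$. By monotonicity, a larger mean keeps its sign and has magnitude at least 1 after clipping. Averaging over the probes, we obtain
$$\theta\in\operatorname{span}h\Rightarrow\mathbb ET\le\frac1k,\qquad\theta\in\operatorname{span}f\Rightarrow\mathbb ET\ge F-\frac1k.\tag{17}$$

*2) The statistic $W$.* Let $\Pi$ project onto the sum of the ranges of $\Pi_f$ and $\Pi_h$, and put $\chi=\|\Pi(Z-\theta)\|^2$. The rank of $\Pi$ is at most $2d$. By (15) and convexity, there is a constant $\lambda>0$ such that $\mathbb E[e^{\lambda\chi}|X_1,\dots,X_n]\le2$. Also,
$$\|\Pi_fZ\|^2-\|\Pi_hZ\|^2=\|(\Pi-\Pi_h)Z\|^2-\|(\Pi-\Pi_f)Z\|^2 .$$

If $\theta\in\operatorname{span}h$, this difference is at most $\chi$. Increasing $C_1$ if necessary,
$$\mathbb Ee^{\lambda W}\le1+2e^{-\lambda K^2}\le1+1/k.\tag{18}$$

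If $\theta\in\operatorname{span}f$, then $W\ge\Delta/2-2\chi-K^2$, where $\Delta=\|\theta-\Pi_h\theta\|^2$ is computed on the sample. We use a standard norm comparison [13, Theorem 11.2, with Lemma 9.2 and Theorems 9.4–9.5]. For $0<\varepsilon\le q$, with probability at least $1-(C/\varepsilon)^Ce^{-cn\varepsilon^2}$, every $u\in\operatorname{span}h$ satisfies
$$\|\theta-[u]\|_{L^2(p_i)}\le2\|\theta-[u]\|_n+\varepsilon,$$
where $\|\cdot\|_n$ is the empirical $L^2$ norm.

Write $\ell=\ell_{iy}(h)$ and take $\varepsilon=\sqrt\ell/2$. When $n\ell\ge1$, this gives $\mathbb P(\Delta<n\ell/16)\le e^{C\Lambda-cn\ell}$. Since $W\ge0$, it follows that
$$\mathbb Ee^{-\lambda W/2}\le e^{C\Lambda-cn\ell}+2e^{\lambda K^2/2-\lambda n\ell/64}.$$
For suitable constants $c_2,C_2>0$, we therefore have, for every value of $\ell$,
$$\mathbb E\exp\big(c_2n\ell\,\mathbb 1\{n\ell>C_2\Lambda\}-\lambda W/2\big)\le1.\tag{19}$$

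*3) Combining the devices.* Let $F_{iy}(h)$ denote (7) with rival $f_*$. Apply Hoeffding's inequality to (17), using $|T|\le K^2$. Apply Markov's inequality to the products over devices of (18) and of (19). With probability at least $1-C/(nk)$, the following hold for all $h\in\mathcal F$ and all $y$:
$$\sum_iT_{iy}(f_*,h)\le C\Lambda\sqrt{kH},\qquad\sum_iW_{iy}(f_*,h)\le CH,$$
$$\sum_iF_{iy}(h)\le\sum_iT_{iy}(h,f_*)+C\Lambda\sqrt{kH},$$
$$\sum_in\ell_{iy}(h)\mathbb 1\{n\ell_{iy}(h)>C_2\Lambda\}\le C\sum_iW_{iy}(h,f_*)+CH .$$

The first line gives $Q(\hat f)\le Q(f_*)\le C$. By the third line, the terms with $n\ell_{iy}(\hat f)>C_2\Lambda$ contribute at most $CH/(nk)$ to $L(\hat f)$.

For the other terms, $b\ge n/(4d+2)$ and Lemma 3.3 give
$$n\ell_{iy}(\hat f)\le C\Lambda\,F_{iy}(\hat f)^{1/(2d+1)}.$$
By the second line, the average of $F_{iy}(\hat f)$ is at most $C\Lambda\sqrt{H/k}$. Jensen's inequality now yields the first term of (8). Since $L\le q^2$, the exceptional event adds at most $C/(nk)$. ∎

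### E. Proof of Theorem 4.1

Let $\eta=(nk)^{-2}$, and let $\mathcal F$ correspond to a parameter grid of mesh $\eta/A^2$. Then $H\le CD\log(Ank)$. Some $f_0\in\mathcal F$ satisfies $|(f_0-f_*)^{\mathrm T}g_i|\le\eta$ everywhere, for all $i$.

Set $\theta_i^0=(1-\eta)f_0^{\mathrm T}g_i$. These functions satisfy Assumption 2.1 with representation $f_0$, and $|\theta_i^0-\theta_i|\le2q\eta$. Replacing each $\theta_i$ by $\theta_i^0$ changes the data law by total variation at most $qnk\eta$. It changes every $L(h)$ by at most $4q^2\eta$.

Hence $\mathbb EL(\hat f)$ changes by at most $C/(nk)$. Theorem 3.4 gives (11), because $1+3/(4d+2)\le3/2$ and $L\le q^2$. ∎

### F. Proof of Theorem 3.5

The lower bound is Theorem 3.2. For the upper bound in (9), express the vectors $f_*(x)$ in a maximum-volume basis chosen among them, padding with zero coordinates if necessary. Then $f_*(x)\in[-1,1]^d$, and each classifier coordinate is a value of $\theta_i$ or zero. Theorem 4.1 applies with the table of values as parameter, $D=dm$ and $A=dq$.

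For (10), use $2d+1$ single samples as probes, each with weight 1, and take $T=\mathbb 1_{\mathcal E}rz$. This statistic is bounded by $C$. By (16), its mean is zero when $\theta\in\operatorname{span}h$ and at least $F$ when $\theta\in\operatorname{span}f$. Lemma 3.3 holds with $b=1$ by the same proof, since (14) is then immediate.

The pseudoinverse is a rational function on matrices of each fixed rank. For each data point and threshold $t$, the condition $T(h,f)>t$ is therefore a Boolean combination of at most $C$ polynomial inequalities of degree at most $C$ in the $2dm$ entries of $(h,f)$.

Warren's bound states that $N\ge v$ polynomials of degree at most $\delta$ in $v$ variables have at most $(8e\delta N/v)^v$ sign patterns [14]. Our class of statistics thus has pseudodimension at most $Cm$.

For independent observations, a class bounded by $M$ with pseudodimension $v$ has expected uniform deviation $O(M\sqrt{v/k})$. This follows from symmetrization, Dudley's bound and [15, Theorem 2.6.7], none of which requires identical distributions. Consequently
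$$\Xi\triangleq\sup_{h,f,y}\Big|\frac1k\sum_i\big(T_{iy}(h,f)-\mathbb ET_{iy}(h,f)\big)\Big|$$
satisfies $\mathbb E\,\Xi\le C\sqrt{m/k}$.

Let $\hat f$ minimize $\sup_{f,y}\frac1k\sum_iT_{iy}(h,f)$ over all $h$, to within $1/k$. This criterion is at most $\Xi$ at $h=f_*$, so $\frac1k\sum_iF_{iy}(\hat f)\le2\Xi+1/k$ for every $y$. Lemma 3.3, Jensen's inequality and $\ell_{iy}\le q^2$ give (10). ∎
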